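\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spatial source reconstruction in one-dimensional fractional heat equations with any nonzero integrable temporal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We recover the spatial factor of a source $f(x)\sigma(t)$ in the fractional heat equation of order $s\in(0,1)$ on an interval, with zero initial and exterior data. The measurement is the solution on $\omega\times(0,T)$, where $\omega$ is a nonempty open set. The known factor $\sigma$ is any nonzero element of $L^1(0,T)$. For $s>1/2$, each Fourier coefficient of $f$ is given by an exact formula which uses one null control and no derivative of the data. For $s\le1/2$ and $\omega$ not dense, we prove that no coefficient admits an exact linear formula which is continuous in the $L^2$ norm of the data. For all $s\le 1/2$ we obtain instead an exponentially convergent limit formula. On sources bounded in $L^2$, it gives H\"older stability of each coefficient when $s=1/2$, and a modulus better than every negative power of the logarithm when $s<1/2$. The reconstructions rest on a property of Volterra convolutions that we derive from the Beurling--Malliavin multiplier theorem.
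\end{abstract}

\section{Introduction}

\subsection{The inverse problem}

A source in a diffusing medium must often be identified from measurements taken in a small region. Its time profile may be known without being under the control of the observer, and it may start very slowly, jump or oscillate. It is therefore useful to know which properties of the profile, and of the diffusion, a reconstruction formula really needs.

Let $\Omega=(-1,1)$, $T>0$ and $0<s<1$. Let $\omega\subset\Omega$ be nonempty and open, and write $\omega_T=\omega\times(0,T)$. We consider
\begin{equation}\label{HE}
\begin{cases}
\partial_tu+(-\partial_x^2)^su=f(x)\sigma(t)&\text{in }\Omega\times(0,T),\\
u=0&\text{in }(\R\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega,
\end{cases}
\end{equation}
with real $f$ and $\sigma$. Given $\sigma$ and $u|_{\omega_T}$, we seek the coefficients $f_n$ of $f\in L^2(\Omega)$ in the basis of Dirichlet eigenfunctions.

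Garc\'ia, Vidal and Zamorano \cite[Theorem 3.1]{GVZ} give a formula for $f_n$ when $s>1/2$, $\sigma\in W^{1,\infty}(0,T)$ and $\sigma(T)\ne0$. It uses $u$, $u_t$ and a null control for every horizon in $(0,T]$. It also passes through Volterra equations, which are of the second kind when $\sigma(0)\neq0$. The range $s\le1/2$ is left open there. Assuming only that $\sigma$ is a nonzero element of $L^1(0,T)$, we prove the following.

\begin{enumerate}
\item If $s>1/2$, then $f_n=\iint_{\omega_T}u\,\theta_n$, where $\theta_n\in L^2(\omega_T)$ is built from a single null control (Theorem \ref{th1}). Among integrable $\sigma$, only $\sigma=0$ is excluded, and in that case $u=0$.

\item If $s\le1/2$ and $\omega$ is not dense in $\Omega$, then no such kernel exists, whatever $n$, $T$ and $\sigma$ are (Theorem \ref{th2}). In fact, no eigenfunction can be steered to zero.

\item If $s\le1/2$, then $f_n=\lim_{N\to\infty}\iint_{\omega_T}u\,\theta_{n,N}$ for suitable kernels, with error $O(e^{-N})$ (Theorem \ref{th3}). For fixed $n$ and $\|f\|_{L^2}\le1$, data of size $\varepsilon<1$ force $|f_n|\le C\exp(-c|\log\varepsilon|^{1/(2-2s)})$ (Corollary \ref{cor}).
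\end{enumerate}

Thus, for $\sigma\in L^1(0,T)$ and $\omega$ not dense, a coefficient $f_n$ is a continuous linear function of $u|_{\omega_T}\in L^2(\omega_T)$ \emph{if and only if} $s>1/2$ and $\sigma\ne0$.

\subsection{State of the art}

Reconstruction by means of controls and Volterra equations goes back to Yamamoto \cite{Y}. It was adapted to the heat and Stokes equations in \cite{GOT,GMO}, and to \eqref{HE} in \cite{GVZ}. The duality step in Theorem \ref{th1} is taken from these works.

For several classes of evolution equations, uniqueness without a condition on $\sigma(0)$ is known from Titchmarsh's convolution theorem; see Kian, Liu and Yamamoto \cite{KLY}. That argument gives neither a formula nor an estimate. The recent logarithmic estimates of Li, Li and Zhou \cite{LLZ} for the heat equation allow very thin observation sets, but assume that $\sigma$ is at least Lipschitz with $\sigma(0)\ne0$. We remove such conditions by means of Theorem \ref{volterra}, which we have not found in the literature. Its conclusion is related to Boehme's notion of a regular Mikusi\'nski operator \cite{Bo}. Its proof uses the multiplier theorem of Beurling and Malliavin \cite{BM1}, and borrows the idea of short partitions from their density theory \cite{BM2}.

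For $s\le1/2$, failure of null controllability is known in several settings \cite{MZ,BH,Ko}. By itself this does not exclude a formula for an individual coefficient. The closest results to Theorem \ref{th2} are those of Micu and Zuazua \cite{MZ}, for spectral powers of the Laplacian and controls of fixed shape, and of Hartmann and Koenig \cite[Corollary 1.13]{HK}. The latter show that no nonzero analytic state of the half-heat equation on the circle is null controllable from a proper arc. In both works the eigenfunctions are trigonometric. Here they are not explicit, and we pass to a local equation through a Fourier multiplier whose reciprocal appears in Kwa\'snicki's spectral theory on the half-line \cite{Kw1}.

Theorem \ref{th3} is a truncated form of the moment method of Fattorini and Russell \cite{FR}. Stability for coefficients of Dirichlet series was applied to the recovery of initial data by Choulli \cite{Ch}.

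\subsection{Outline of the article}

Section \ref{sec2} collects the known facts that we use and proves the result on Volterra equations. Section \ref{sec3} contains the three main theorems. Section \ref{sec4} records what remains open, and the appendix constructs an auxiliary entire function.

\section{Preliminary results}\label{sec2}

\subsection{Functional setting}

Functions on $\Omega$ or $\omega$ are extended by zero to $\R$. The space $H_0^s(\Omega)$ consists of the elements of $H^s(\R)$ that vanish outside $\Omega$. We write $(v,w)=\int_\Omega vw$, without conjugation, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. A subscript $\omega$ indicates integration over $\omega$. Convolution in time is $(g_1*g_2)(t)=\int_0^tg_1(r)g_2(t-r)\,dr$.

\subsection{Fractional Laplacian}

The operator $(-\partial_x^2)^s$ is the Fourier multiplier with symbol $|\xi|^{2s}$. Its Dirichlet realization is
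\[
Av=((-\partial_x^2)^sv)|_\Omega,\qquad D(A)=\{v\in H_0^s(\Omega):((-\partial_x^2)^sv)|_\Omega\in L^2(\Omega)\}.
\]
It is positive and selfadjoint, with compact resolvent. Let $\{\varphi_k\}_{k\ge1}$ be a real orthonormal basis of eigenfunctions, and put $f_k=(f,\varphi_k)$. The eigenvalues $0<\lambda_1<\lambda_2<\cdots$ are simple \cite[Corollary 2]{FGMP}, and by \cite[Theorem 1]{Kw2},
\begin{equation}\label{asym}
\lambda_k=\Big(\frac{k\pi}2-\frac{(1-s)\pi}4\Big)^{2s}+O\Big(\frac1k\Big).
\end{equation}
Since $1/k=o(k^{2s-1})$, these two facts give constants $c_0,c_1>0$ such that
\begin{equation}\label{gap}
\lambda_{k+1}-\lambda_k\ge c_0k^{2s-1},\qquad\lambda_k\le c_1k^{2s}\qquad(k\ge1).
\end{equation}
If $v\in H^s(\R)$ and both $v$ and $(-\partial_x^2)^sv$ vanish on a nonempty open set, then $v=0$ \cite[Theorem 1.2]{GSU}. Hence $\|\varphi_k\|_\omega>0$ for every $k$.

\subsection{Nonlocal heat equation}

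For $\sigma\in L^1(0,T)$, the solution of \eqref{HE} is given by Duhamel's formula
\begin{equation}\label{duhamel}
u=\sigma*w\in C([0,T];L^2(\Omega)),\qquad w(t)=e^{-tA}f.
\end{equation}
Suppose that $\sigma\ne0$, and let $t_0<T$ be the smallest point of its essential support. Then $u=0$ up to time $t_0$, and $u(\cdot,t_0+\cdot)$ solves \eqref{HE} on $(0,T-t_0)$ with the factor $\sigma(t_0+\cdot)$. There is thus no loss of generality in assuming
\begin{equation}\label{H}
\sigma\in L^1(0,T),\qquad0\in\supp\sigma.
\end{equation}

We use the following result of \cite{BH}, in the form recalled in \cite[Theorem 2.4]{GVZ}.

\begin{theorem}\label{null}
Let $s\in(1/2,1)$ and $\tau>0$. There is $C>0$ such that every $g\in L^2(\Omega)$ has a control $h\in L^2(\omega_\tau)$, of norm at most $C\|g\|$, for which the solution of
\[
-\partial_t\phi+A\phi=h\chi_\omega\quad\text{in }(0,\tau),\qquad\phi(\tau)=g,
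\]
satisfies $\phi(0)=0$.
\end{theorem}

For any $s$, we call $h\in L^2(\omega_\tau)$ a null control for $g$ in time $\tau$ if $\phi(0)=0$. Since $\phi(0)=e^{-\tau A}g+\int_0^\tau e^{-tA}h(t)\,dt$, this means that
\begin{equation}\label{dual}
(e^{-\tau A}v_0,g)=-\int_0^\tau(e^{-tA}v_0,h(t))_\omega\,dt\qquad\text{for all }v_0\in L^2(\Omega).
\end{equation}

\subsection{Entire functions}

In this subsection and in the proof of Theorem \ref{volterra}, we write $p=x+iy$ and $\C_+=\{x>0\}$. The Laplace transform and the Poisson integral are
\[
\mathcal Lg(p)=\int_\R e^{-pt}g(t)\,dt,\qquad P[g](p)=\frac1\pi\int_\R\frac{x\,g(t)}{|p-it|^2}\,dt.
\]

We recall the canonical factorization \cite[Chapter II]{Ga}. Let $F\not\equiv0$ be entire, with $|F|\le1$ on $\C_+$. Let $p_k=x_k+iy_k$ be its zeros in $\C_+$, repeated according to multiplicity. Then
\begin{equation}\label{blaschke}
\sum_k\frac{x_k}{1+|p_k|^2}+\int_\R\frac{\log(1/|F(it)|)}{1+t^2}\,dt<\infty.
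\end{equation}
Moreover $F=JO$ on $\C_+$, where for some $\alpha\ge0$
\begin{equation}\label{factor}
|J(p)|=e^{-\alpha x}\prod_k\Big|\frac{p-p_k}{p+\overline{p_k}}\Big|,\qquad\log|O|=P[\log|F(i\,\cdot)|].
\end{equation}
The inner factor $J$ is meromorphic in $\C$, with $J(-p)\overline{J(\bar p)}=1$. By dominated convergence, $\log|O(\lambda)|=o(\lambda)$ as $\lambda\to+\infty$.

For $a>0$, let $\mathcal E_a$ be the set of entire functions $E\not\equiv0$ with $|E(p)|\le\max\{1,e^{-ax}\}$ on $\C$. If $\Psi\not\equiv0$ is entire of exponential type at most $a$ and $|\Psi|\le1$ on $i\R$, then $e^{-ap}\Psi\in\mathcal E_{2a}$, by the Phragm\'en--Lindel\"of principle.

\begin{theorem}[Beurling--Malliavin \cite{BM1}; see also \cite{Koo}]\label{BM}
Let $g:\R\to[0,\infty)$ satisfy $\int_\R g(t)(1+t^2)^{-1}dt<\infty$. Assume that $g$ is Lipschitz, or that $g(t)=\log^+|G(it)|$ with $G$ entire of exponential type. Then for every $a>0$ there is an entire function $\Psi\not\equiv0$ of exponential type at most $a$ such that $|\Psi(it)|\le e^{-g(t)}$ for all $t\in\R$.
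\end{theorem}

The next lemma is a form of Redheffer's criterion \cite{Re}. We prove it in the appendix.

\begin{lemma}\label{zeros}
Let $\ell>0$, and let $\{p_k\}$ be a finite or infinite sequence in $\C_+$. For each $k$, let either $\beta_k=0$ or $\beta_k=1/(ia_k)$, where the $a_k$ are distinct points of $\ell(\Z+\frac12)$. If $\sum_k|1/p_k-\beta_k|<\infty$, then some function in $\mathcal E_{6\pi/\ell}$ vanishes at all the $p_k$, counting multiplicity.
\end{lemma}

\subsection{Volterra integral equations}

Under \eqref{H}, the equation of the first kind $\sigma*b=\kappa$ need not be solvable for a prescribed $\kappa$. We show that it is always solvable for \emph{some} nonzero $\kappa$ with small support.

\begin{theorem}\label{volterra}
Assume \eqref{H}, and let $0<\tau<T$. There are real functions $b\in C^\infty((-\infty,T])$ and $\kappa\in C^\infty(\R)$, with $b=0$ on $(-\infty,0]$ and $\supp\kappa\subset[0,\tau]$, such that
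\begin{equation}\label{V}
\sigma*b=\kappa\ \text{ on }[0,T],\qquad\int_0^\tau\kappa(t)e^{\lambda t}\,dt\ge1\ \text{ for all }\lambda\ge\lambda_1.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\|\sigma\|_{L^1}\le1$. Extend $\sigma$ by zero and set $F=\mathcal L\sigma$. Then \eqref{blaschke} and \eqref{factor} hold. Here $\alpha=0$, because the bound $|F(p)|\le e^{-\alpha x}$ on $\C_+$ implies $\supp\sigma\subset[\alpha,\infty)$ by the Paley--Wiener theorem. Fix
\[
a=\tau/6,\qquad\ell\ge\max\{9,6\pi/a\}.
\]
We shall construct $E\in\mathcal E_{2a}$ that can be divided by $F$ to the right of a suitable curve, and then invert the Laplace transform along that curve.

\medskip\noindent\emph{Step 1: a partition of the line.}
Call a zero $p_k\in\C_+$ of $F$ \emph{steep} if $x_k>|y_k|$. Define a positive measure on $\R$ by
\[
\nu=\frac1\pi\log\frac1{|F(it)|}\,dt+\sum_{p_k\text{ not steep}}2x_k\,\delta_{y_k}.
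\]
By \eqref{blaschke}, $\int(1+t^2)^{-1}d\nu<\infty$. Hence $\nu([-R,R])=o(R^2)$ as $R\to\infty$.

Starting at the origin and moving in both directions, divide $\R$ into consecutive half-open intervals $I_j$, $j\in\Z$. At each stage, take as the length $r_j$ of $I_j$ the least positive multiple of $\ell$ for which
\begin{equation}\label{stop}
\nu(I_j)\le r_j^2/\ell.
\end{equation}
If $r_j>\ell$, minimality gives $\nu(I_j)>(r_j-\ell)^2/\ell\ge r_j^2/(4\ell)$. So in all cases
\[
r_j^2\le\ell r_j+4\ell\,\nu(I_j).
\]
Put $d_j=\dist(0,I_j)$. The right side is $o((d_j+r_j)^2)$ as $|j|\to\infty$, and therefore $r_j=o(d_j)$. Thus $1+t^2$ is comparable to $1+d_j^2$ on $I_j$, uniformly in $j$, and
\begin{equation}\label{short}
\sum_j\frac{r_j^2}{1+d_j^2}\le C\int_\R\frac{dt+d\nu(t)}{1+t^2}<\infty.
\end{equation}

Define
\[
\rho(y)=\sup_j\big(3r_j-\dist(y,I_j)\big),\qquad D=\{p:x\ge\rho(y)\}.
\]
The function $\rho$ is finite because $r_j=o(d_j)$. It is $1$-Lipschitz, and $\rho\ge3r_j$ on $I_j$. The function $(3r_j-\dist(\cdot,I_j))_+$ has integral at most $21r_j^2$, and for large $|j|$ it is supported in $|y|\ge d_j/2$. So \eqref{short} gives $\int\rho(y)(1+y^2)^{-1}dy<\infty$. Finally, the Lipschitz bound yields
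\begin{equation}\label{poisson}
P[\rho](p)\ge\frac1\pi\int_{-x}^x\frac{x(x-|t|)}{x^2+t^2}\,dt\ge\frac x{2\pi}\qquad\text{if }0<x\le\rho(y).
\end{equation}

\medskip\noindent\emph{Step 2: the zeros far from the axis.}
Let $p_k$ be a zero that is not steep, with $y_k\in I_j$. Call it \emph{far} if $x_k>r_j$, and \emph{near} otherwise. By \eqref{stop}, there are at most $r_j/\ell$ far zeros with $y_k\in I_j$. The interval $I_j$ contains exactly $r_j/\ell$ points of $\ell(\Z+\frac12)$. We can therefore assign distinct such points $a_k\in I_j$ to these zeros. As $r_j=o(d_j)$ and $|p_k|\le\sqrt2|y_k|$, all but finitely many far zeros satisfy
\[
\Big|\frac1{p_k}-\frac1{ia_k}\Big|\le\frac{x_k+r_j}{|p_k||a_k|}\le\frac{Cx_k}{1+|p_k|^2}.
\]
For steep zeros we take $\beta_k=0$ and use $1/|p_k|\le\sqrt2\,x_k/|p_k|^2$. By \eqref{blaschke}, Lemma \ref{zeros} applies. It gives $E_1\in\mathcal E_a$ vanishing at all steep and far zeros. If $B_1$ is the Blaschke product of these zeros, then \eqref{factor} shows that $|E_1|\le|B_1|$ on $\C_+$.

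\medskip\noindent\emph{Step 3: a lower bound for $F/B_1$ in $D$.}
Let $p\in D$ and $j\in\Z$. Then $d:=x+\dist(y,I_j)\ge3r_j$. If $\zeta=x'+iy'$ with $0\le x'\le r_j$ and $y'\in I_j$, then $\sqrt2|p-\zeta|\ge d-r_j\ge2d/3$. If $t\in I_j$, then $|p-it|\le d+r_j\le4d/3$. Consequently
\[
\frac1{|p-\zeta|^2}\le\frac8{r_j}\int_{I_j}\frac{dt}{|p-it|^2}.
\]
We apply this to the near zeros and to the points of the imaginary axis. Since
\[
\log\Big|\frac{p+\overline{p_k}}{p-p_k}\Big|=\frac12\log\Big(1+\frac{4xx_k}{|p-p_k|^2}\Big)\le\frac{2xx_k}{|p-p_k|^2},
\]
we obtain from \eqref{factor} and \eqref{stop} that, for $p\in D$,
\begin{equation}\label{lower}
-\log\Big|\frac F{B_1}(p)\Big|\le\sum_j\frac{8\nu(I_j)}{r_j}\int_{I_j}\frac{x\,dt}{|p-it|^2}\le\frac{8\pi}{3\ell}P[\rho](p)\le P[\rho](p).
\end{equation}

\medskip\noindent\emph{Step 4: the multiplier.}
Theorem \ref{BM} with $g=(1+2\pi T)\rho$, together with \eqref{factor}, gives $E_2\in\mathcal E_a$ such that
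\[
|E_2|\le e^{-(1+2\pi T)P[\rho]}\quad\text{on }\C_+.
\]
Let $E_0=E_1E_2\in\mathcal E_{2a}$. We remove its zeros from the left half-plane by reflection. The function $e^{-2ap}E_0(-p)$ is bounded by $1$ on $\C_+$. Let $J_0O_0$ be its factorization, and put $E(p)=E_0(p)/J_0(-p)$. Then
\[
E(p)=E_0(p)\overline{J_0(\bar p)}\quad(x\ge0),\qquad E(-p)=e^{2ap}O_0(p)\quad(x>0).
\]
Thus $E\in\mathcal E_{2a}$ and $|E|\le|E_0|$ on $\C_+$. Since $O_0$ has no zeros and $\log|O_0(\lambda)|=o(\lambda)$, we also have
\begin{equation}\label{nonzero}
\inf_{\lambda\ge\lambda_1}|E(-\lambda)|>0.
\end{equation}
No near zero lies in $D$, so $E/F$ is holomorphic in a neighbourhood of $D$. By \eqref{lower} and \eqref{poisson},
\begin{equation}\label{bounds}
|E/F|\le1\ \text{ on }D,\qquad|E/F|\le e^{-Tx}\ \text{ on }\partial D,\qquad|E|\le e^{-Tx}\ \text{ if }0\le x\le\rho(y).
\end{equation}

\medskip\noindent\emph{Step 5: inversion.}
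Let $X$ be the Laplace transform of a nonnegative function in $C_c^\infty(0,a)$ with integral $1$. It decays faster than any power of $|p|$ on $\overline{\C_+}$, and $X(-\lambda)\ge1$ for $\lambda\ge0$. By the Paley--Wiener theorem, $EX=\mathcal L\kappa_0$ with $\kappa_0$ smooth and supported in $[0,3a]$. Orient $\partial D$ upwards and set
\[
b_0(t)=\frac1{2\pi i}\int_{\partial D}e^{pt}\,\frac{E(p)}{F(p)}\,X(p)\,dp,\qquad t\le T.
\]
By the second bound in \eqref{bounds}, the integral and all its derivatives in $t$ converge absolutely and uniformly.

For $t\le0$, apply Cauchy's theorem in $D\cap\{|y|\le R,\ x\le\rho(0)+R+1\}$. The three straight sides have length $O(R)$ and lie in $|p|\ge R$. The first bound in \eqref{bounds} therefore gives $b_0(t)=0$. For $0\le t\le T$, Fubini's theorem now yields
\[
(\sigma*b_0)(t)=\int_0^T\sigma(r)b_0(t-r)\,dr=\frac1{2\pi i}\int_{\partial D}e^{pt}E(p)X(p)\,dp=\kappa_0(t).
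\]
In the last equality we moved the contour to $i\R$, using the third bound in \eqref{bounds}.

Finally, put $\kappa=\kappa_0*\overline{\kappa_0}$ and $b=\re(b_0*\overline{\kappa_0})$. Then $\kappa$ is real and supported in $[0,\tau]$, and $\sigma*b=\kappa$ on $[0,T]$. Also $\int\kappa(t)e^{\lambda t}dt=|E(-\lambda)X(-\lambda)|^2$. By \eqref{nonzero}, multiplying $b$ and $\kappa$ by a large constant gives \eqref{V}.
\end{proof}

From now on, whenever \eqref{H} is assumed, we fix $\tau\in(0,T/2]$ and take $b,\kappa$ from Theorem \ref{volterra}. We define
\begin{equation}\label{gamma}
\gamma_k=\int_0^\tau\kappa(r)e^{-\lambda_k(\tau-r)}dr,\qquad\text{so that}\qquad e^{-\tau\lambda_k}\le\gamma_k\le\|\kappa\|_{L^1}.
\end{equation}
For $g$ in $L^2(0,\tau)$ or in $L^2(\omega_\tau)$, we set
\[
(\mathcal Bg)(t)=\int_0^\tau b(\tau+r-t)\,g(r)\,dr,\qquad0\le t\le T.
\]
The operator $\mathcal B$ is bounded in $L^2$. The function $\mathcal Bg$ is smooth in $t$ and vanishes for $t\ge2\tau$. The next lemma shows that convolution with $b$ turns $u$ into a solution without source.

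\begin{lemma}\label{filter}
Assume \eqref{H}, and let $v_0=\sum_k\gamma_kf_k\varphi_k$. For every $g\in L^2(\omega_\tau)$,
\[
\iint_{\omega_T}u\,\mathcal Bg\,dx\,dt=\int_0^\tau(e^{-rA}v_0,g(r))_\omega\,dr.
\]
\end{lemma}

\begin{proof}
By \eqref{duhamel} and \eqref{V}, $b*u=\kappa*w$ on $[0,T]$. Hence, for $0\le r\le\tau$,
\[
\int_0^Tb(\tau+r-t)u(t)\,dt=\int_0^\tau\kappa(t)e^{-(\tau+r-t)A}f\,dt=e^{-rA}v_0.
\]
Multiply by $g(r)$ and integrate over $\omega_\tau$.
\end{proof}

\section{Main results}\label{sec3}

We begin with the exact formula. Constants denoted by $C$ may depend on $s,\omega,T,\sigma$ and $\tau$. They do not depend on $f$.

\begin{theorem}\label{th1}
Let $s\in(1/2,1)$, assume \eqref{H}, and let $0<\tau\le T/2$. For $n\in\N$, let $h_n$ be a null control for $\varphi_n$ in time $\tau$, and put $\theta_n=-\gamma_n^{-1}e^{\tau\lambda_n}\mathcal Bh_n$. Then, for every $f\in L^2(\Omega)$,
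\begin{equation}\label{exact}
f_n=\iint_{\omega_T}u(x,t)\,\theta_n(x,t)\,dx\,dt.
\end{equation}
With the controls of Theorem \ref{null}, $\|\theta_n\|_{L^2(\omega_T)}\le Ce^{2\tau\lambda_n}$, where $C$ is independent of $n$. Moreover,
\begin{equation}\label{obs}
\|e^{-2\tau A}f\|\le C\|u\|_{L^2(\omega_T)}.
\end{equation}
\end{theorem}

\begin{proof}
If $h$ is a null control for $g$ in time $\tau$, then \eqref{dual} and Lemma \ref{filter} give
\[
(e^{-\tau A}v_0,g)=-\iint_{\omega_T}u\,\mathcal Bh\,dx\,dt.
\]
For $g=\varphi_n$ the left side equals $\gamma_ne^{-\tau\lambda_n}f_n$, which proves \eqref{exact}. The bound on $\theta_n$ follows from \eqref{gamma}. Taking the supremum over $\|g\|\le1$, with the controls of Theorem \ref{null}, we get $\|e^{-\tau A}v_0\|\le C\|u\|_{L^2(\omega_T)}$. By \eqref{gamma}, $\|e^{-2\tau A}f\|\le\|e^{-\tau A}v_0\|$, and \eqref{obs} follows.
\end{proof}

\begin{remark}
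\begin{enumerate}
\item In the setting of Theorem \ref{th1}, let $r>0$, $\|A^rf\|\le M$ and $\|u\|_{L^2(\omega_T)}\le\varepsilon<M$. By \eqref{obs}, $\|f\|\le Ce^{2\tau\Lambda}\varepsilon+\Lambda^{-r}M$ for all $\Lambda>0$. The choice $4\tau\Lambda=\log(M/\varepsilon)$ gives $\|f\|\le C_rM(\log(M/\varepsilon))^{-r}$.
\item The proof uses only null controllability and the fact that $A$ is positive and selfadjoint with compact resolvent. By \cite{LR}, Theorem \ref{th1} therefore also holds for the classical Dirichlet heat equation on a smooth bounded connected domain of any dimension.
\end{enumerate}
\end{remark}

We next show that the restriction $s>1/2$ in Theorem \ref{th1} is necessary, even for a single coefficient.

\begin{theorem}\label{th2}
Let $s\in(0,1/2]$, $T>0$ and $n\in\N$, and assume that $\omega$ is not dense in $\Omega$. For no integer $j\ge0$ and no constant $C$ does
\begin{equation}\label{false}
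|f_n|\le C\,\|e^{-tA}f\|_{C^j([0,T];L^2(\omega))}
\end{equation}
hold for all finite linear combinations $f$ of eigenfunctions. Consequently:
\begin{enumerate}
\item $\varphi_n$ has no null control in time $T$;
\item if $\sigma\in L^1(0,T)$, no $\theta_n\in L^2(\omega_T)$ satisfies \eqref{exact} for all $f$;
\item if $\sigma\in L^2(0,T)$, no continuous linear functional of $u\in H^1(0,T;L^2(\omega))$ equals $f_n$ for all $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
The failure of any of the three consequences would imply \eqref{false} with $j\le1$. This follows from \eqref{dual}, from $u=\sigma*w$, and from $u_t=\sigma f+\sigma*w_t$, respectively. So we assume \eqref{false} and derive a contradiction.

\medskip\noindent\emph{Step 1: an entire family of solutions.}
By the Hahn--Banach theorem, there is a bounded linear functional $\Phi$ on $C^j([0,T];L^2(\omega))$ with $\Phi(e^{-\lambda_kt}\varphi_k)=\delta_{kn}$ for all $k$. Extend it linearly to complex functions, and define $H(\lambda)\in L^2(\omega)$ by
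\[
(H(\lambda),g)_\omega=\Phi(e^{-\lambda t}g),\qquad g\in L^2(\omega).
\]
Then $H$ is entire, and $\|H(\lambda)\|+\|H'(\lambda)\|\le C(1+|\lambda|)^j$ for $\re\lambda\ge0$. The functions $H_k=(H,\varphi_k)$ satisfy $H_k(\lambda_k)=\delta_{kn}$. Therefore
\[
Z(\lambda)=H_n(\lambda)\varphi_n+(\lambda_n-\lambda)\sum_{k\ne n}\frac{H_k(\lambda)}{\lambda_k-\lambda}\,\varphi_k
\]
is entire with values in $D(A)$, and
\begin{equation}\label{Z}
(A-\lambda)Z(\lambda)=(\lambda_n-\lambda)H(\lambda),\qquad Z(\lambda_n)=\varphi_n.
\end{equation}
The terms of the sum with $|\lambda_k-\lambda|\ge1$ have total norm at most $\|H(\lambda)\|$. By \eqref{asym}, there are $O((1+|\lambda|)^{1/(2s)})$ other terms. Each of them is bounded by the maximum of $\|H'\|$ on the segment from $\lambda$ to $\lambda_k$. Hence $\|Z(\lambda)\|$ grows at most polynomially in $\re\lambda\ge0$.

\medskip\noindent\emph{Step 2: passage to a local equation.}
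For $\mu\in\C_+$ and $\xi\in\R$, let
\[
S_\mu(\xi)=\frac{|\xi|^{2s}-\mu^{2s}}{\xi^2-\mu^2},
\]
with the principal branch of the power. The singularity at $\mu=|\xi|$ is removable, so $S_\mu(\xi)$ is holomorphic in $\mu$. It is homogeneous of degree $2s-2$ in $(\mu,\xi)$, and it extends continuously to the compact set $\{|\mu|+|\xi|=1,\ \re\mu\ge0\}$. Thus $|S_\mu(\xi)|\le C|\mu|^{2s-2}$.

Define a holomorphic map $V:\C_+\to L^2(\R)$ through its Fourier transform,
\[
\widehat{V(\mu)}=S_\mu\,\widehat{Z(\mu^{2s})}.
\]
Because $s\le1/2$, we have $\re\mu^{2s}>0$ on $\C_+$. So Step 1 gives an integer $M$ such that
\begin{equation}\label{Vbound}
\|V(\mu)\|_{L^2(\R)}\le C|\mu|^{-2}|1+\mu|^M,\qquad\mu\in\C_+.
\end{equation}
By \eqref{Z}, in the sense of distributions,
\begin{equation}\label{ode}
(-\partial_x^2-\mu^2)V(\mu)=(\lambda_n-\mu^{2s})H(\mu^{2s})\quad\text{in }\Omega.
\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.}
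Choose an interval $(x_0-2r,x_0+2r)\subset\Omega\setminus\omega$, and let $I=(x_0-r,x_0+r)$. The right side of \eqref{ode} vanishes on the larger interval. Hence
\[
V(\mu)(x+r)+V(\mu)(x-r)=2\cos(r\mu)\,V(\mu)(x),\qquad x\in I.
\]
Let $\psi\in C_c^\infty(I)$. By this identity and \eqref{Vbound}, the holomorphic function
\[
\mu\longmapsto\mu^2(1+\mu)^{-M}\cos(r\mu)\int_IV(\mu)\psi\,dx
\]
is bounded on $\C_+$. It vanishes at the points $(k+\frac12)\pi/r$, $k\in\N$, which violate the Blaschke condition. It is therefore identically zero. Thus $V(\mu)=0$ on $I$ for every $\mu\in\C_+$.

Now take $\mu=\lambda_n^{1/(2s)}$. Equation \eqref{ode} is then homogeneous on all of $\Omega$, and so $V(\mu)=0$ on $\Omega$. By \eqref{Z} and Plancherel's theorem,
\[
0=\int_\R V(\mu)\,\varphi_n\,dx=\frac1{2\pi}\int_\R S_\mu(\xi)\,|\widehat{\varphi_n}(\xi)|^2\,d\xi.
\]
This is impossible, since $S_\mu>0$ for real $\mu>0$.
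\end{proof}

For $s\le1/2$, the coefficients can still be recovered as limits. Assume \eqref{H}. With $c_0,c_1$ from \eqref{gap}, put
\[
K=\max\{1,\ c_1\tau,\ 20e^2/(c_0\tau)\}.
\]
Given $n,N\in\N$ with $\lambda_N\ge2\lambda_n$, let
\[
m=\lceil KN^{1-2s}\rceil,\qquad\eta=\frac\tau{Nm},\qquad z_k=e^{-\eta(\lambda_k-\lambda_n)}.
\]
Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and define the polynomials
\[
R(z)=\frac{1-\mathsf T_m(2z-1)}{2m^2(1-z)},\qquad\Pi(z)=\prod_{k\le N,\ k\ne n}\frac{(z-z_k)R(z)}{1-z_k}=\sum_{j=0}^{(N-1)m}\alpha_jz^j.
\]
Finally, set
\begin{equation}\label{kernel}
q(t)=\frac{e^{\lambda_nt}}\eta\sum_{j=0}^{(N-1)m}\alpha_j\,\chi_{[j\eta,(j+1)\eta)}(t),\qquad\theta_{n,N}(x,t)=\frac{\varphi_n(x)\,(\mathcal Bq)(t)}{\gamma_n\|\varphi_n\|_\omega^2}.
\end{equation}
The function $q$ is supported in $[0,\tau]$, because $(N-1)m+1\le Nm$.

\begin{theorem}\label{th3}
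Let $s\in(0,1/2]$, assume \eqref{H}, and let $0<\tau\le T/2$. For every $f\in L^2(\Omega)$ and $n\in\N$,
\[
f_n=\lim_{N\to\infty}\iint_{\omega_T}u(x,t)\,\theta_{n,N}(x,t)\,dx\,dt.
\]
More precisely, let $C_n=e^{\tau\lambda_n}/\|\varphi_n\|_\omega$. There is $C\ge1$, independent of $n$ and $N$, such that whenever $\lambda_N\ge2\lambda_n$,
\begin{equation}\label{rate}
\Big|f_n-\iint_{\omega_T}u\,\theta_{n,N}\,dx\,dt\Big|\le CC_ne^{-N}\|f\|,\qquad\|\theta_{n,N}\|_{L^2(\omega_T)}\le C_ne^{CN^{2-2s}}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{gap}, $\eta\lambda_N\le c_1\tau/K\le1$. Hence
\begin{equation}\label{zk}
\tfrac12\eta|\lambda_k-\lambda_n|\le|1-z_k|\le2\eta|\lambda_k-\lambda_n|\qquad(k\le N).
\end{equation}
Since $2s\le1$, \eqref{gap} also gives $|\lambda_k-\lambda_n|\ge c_0N^{2s-1}|k-n|$ for $k\le N$. Moreover,
\[
\prod_{k\le N,\ k\ne n}|k-n|=(n-1)!\,(N-n)!\ge\frac{(N-1)!}{2^{N-1}}\ge\Big(\frac N{2e}\Big)^{N-1}.
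\]
Using $m^2\eta=m\tau/N$ and the choice of $K$, we deduce that
\begin{equation}\label{W}
W:=\prod_{k\le N,\ k\ne n}\frac1{m^2|1-z_k|}\le\Big(\frac{4eN^{1-2s}}{c_0\tau m}\Big)^{N-1}\le(5e)^{1-N}.
\end{equation}

We have $\mathsf T_m(1)=1$, $\mathsf T_m'(1)=m^2$ and $|\mathsf T_m|\le1$ on $[-1,1]$. Therefore $R(1)=1$, and $0\le(1-z)R(z)\le m^{-2}$ on $[0,1]$. In particular, $\Pi(z_k)=\delta_{kn}$ for $k\le N$.

Now let $0<z\le z_N$. If $n<k\le N$, then $|z-z_k|\le1-z$. If $k<n$, then \eqref{zk} gives
\[
z_k-1\le2\eta\lambda_n\le2\eta(\lambda_N-\lambda_n)\le4(1-z_N)\le4(1-z),
\]
so that $|z-z_k|\le5(1-z)$. It follows that $|\Pi(z)|\le5^{N-1}W\le e^{1-N}$.

The moments of $q$ are
\[
Q_k:=\int_0^\tau q(t)e^{-\lambda_kt}dt=\Pi(z_k)\,\frac1\eta\int_0^\eta e^{-(\lambda_k-\lambda_n)t}dt.
\]
Thus $Q_k=\delta_{kn}$ for $k\le N$, and $|Q_k|\le e^{1-N}$ for $k>N$. Lemma \ref{filter}, applied to $g=q(t)\varphi_n(x)$, gives
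\[
\iint_{\omega_T}u\,\theta_{n,N}\,dx\,dt=f_n+\frac1{\gamma_n\|\varphi_n\|_\omega^2}\Big(\sum_{k>N}Q_k\gamma_kf_k\varphi_k,\ \varphi_n\Big)_\omega.
\]
The sum has norm at most $e^{1-N}\|\kappa\|_{L^1}\|f\|$. With \eqref{gamma}, this proves the first estimate in \eqref{rate}.

For the second estimate, the recurrence of the Chebyshev polynomials gives $|\mathsf T_m(\zeta)|\le(2|\zeta|+1)^m$. Hence $|m^2R|\le11^m$ on $|z|=2$, and so also on $|z|=1$. On the unit circle $|z-z_k|\le1+e<4$, and \eqref{W} yields $|\Pi|\le11^{mN}$ there. By Parseval's identity,
\[
\|q\|_{L^2(0,\tau)}\le e^{\tau\lambda_n}\eta^{-1/2}\Big(\sum_j\alpha_j^2\Big)^{1/2}\le e^{\tau\lambda_n}(Nm/\tau)^{1/2}\,11^{mN}.
\]
Since $\lambda_n\le c_1N$ and $N\le mN\le(K+1)N^{2-2s}$, the right side is at most $e^{CN^{2-2s}}$. We conclude by \eqref{kernel}, \eqref{gamma} and the boundedness of $\mathcal B$.
\end{proof}

For each $n$, this formula uses only the scalar signal $t\mapsto(u(t),\varphi_n)_\omega$. Balancing the two bounds in \eqref{rate} gives a stability estimate.

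\begin{corollary}\label{cor}
Let $s\in(0,1/2]$, $\sigma\in L^1(0,T)\setminus\{0\}$ and $n\in\N$. There are $C_n'>0$ and $c>0$, with $c$ independent of $n$, such that $\|f\|\le M$ and $\|u\|_{L^2(\omega_T)}\le\varepsilon<M$ imply
\[
|f_n|\le C_n'M\exp\Big(-c\,\big(\log(M/\varepsilon)\big)^{\frac1{2-2s}}\Big).
\]
For $s=1/2$ this is the H\"older estimate $|f_n|\le C_n'M^{1-c}\varepsilon^c$.
\end{corollary}

\begin{proof}
After a translation in time we may assume \eqref{H}. Let $L=\log(M/\varepsilon)$ and $N=\lfloor(L/(2C))^{1/(2-2s)}\rfloor$, with $C$ from \eqref{rate}. Then $N\le L/2$. If $N\ge1$ and $\lambda_N\ge2\lambda_n$, we get
\[
|f_n|\le C_nM\big(Ce^{-N}+e^{-L/2}\big)\le2CC_nMe^{-N},
\]
which is the claim. Otherwise $L$ is bounded in terms of $n$, and the bound $|f_n|\le M$ suffices.
\end{proof}

\section{Conclusion}\label{sec4}

For an integrable temporal factor and a non-dense open observation set, the Fourier coefficients of the source in \eqref{HE} have exact, linear, $L^2$-continuous reconstruction formulas precisely when $s>1/2$ and $\sigma\ne0$. For $s\le1/2$ and $\sigma\ne0$, they are recovered by a limit formula with quantitative stability.

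Two points remain open. We do not claim that the exponent $1/(2-2s)$ in Corollary \ref{cor} is optimal for $s<1/2$, since Theorem \ref{th2} excludes only Lipschitz stability. Also, for general $\sigma$ the functions $b$ and $\kappa$ come from the Beurling--Malliavin theorem and have no closed form. They are computed once for all $n$ and $f$, but we have not studied their numerical approximation.

\appendix
\section{Proof of Lemma \ref{zeros}}

Put $\delta_k=1/p_k-\beta_k$ and
\[
G(p)=\cosh^2\Big(\frac{\pi p}\ell\Big)\prod_k\Big(1-\frac{\delta_k^2p^2}{(1-\beta_kp)^2}\Big).
\]
On any bounded set, $|\beta_kp|\le1/2$ for all but finitely many $k$, so the product converges. Its poles are at most double and lie at the distinct points $ia_k$, where the first factor has double zeros. Thus $G$ is entire, $G(0)=1$, and $G$ vanishes at the $p_k$, counting multiplicity. Furthermore,
\begin{equation}\label{G}
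\log|G(p)|\le\frac{2\pi}\ell|\re p|+\sum_k\log\Big(1+\frac{|\delta_k|^2}{|1/p-\beta_k|^2}\Big).
\end{equation}
The numbers $i\beta_k$ are real. The substitution $v=1/t-i\beta_k$ therefore gives
\[
\int_\R\frac{\log^+|G(it)|}{t^2}\,dt\le\sum_k\int_\R\log\Big(1+\frac{|\delta_k|^2}{v^2}\Big)dv=2\pi\sum_k|\delta_k|<\infty.
\]

To bound the type of $G$, let $|p|=R\in\ell\N$. Let $\mathcal K_R$ be the set of $k$ with $\beta_k\ne0$ and $R/2\le|a_k|\le2R$. For $k\notin\mathcal K_R$ we have $|1/p-\beta_k|\ge1/(2R)$. These indices contribute to \eqref{G} at most
\[
\sum_k\log(1+4R^2|\delta_k|^2)=o(R),
\]
by dominated convergence and the inequality $\log(1+v^2)\le v$ for $v\ge0$.

For $k\in\mathcal K_R$, put $e_k=|R-|a_k||$. Then $|1/p-\beta_k|\ge e_k/(2R^2)$. The $e_k$ are odd multiples of $\ell/2$ not exceeding $R$, and each value occurs at most four times. Hence $\sum_{\mathcal K_R}e_k^{-1/2}\le CR^{1/2}$. By the inequality $\log(1+v^2)\le6v^{1/3}$ and H\"older's inequality, these indices contribute at most
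\[
CR^{2/3}\Big(\sum_{\mathcal K_R}|\delta_k|\Big)^{1/3}\Big(\sum_{\mathcal K_R}e_k^{-1/2}\Big)^{2/3}\le CR\Big(\sum_{\mathcal K_R}|\delta_k|\Big)^{1/3}=o(R).
\]
By the maximum principle, $G$ has exponential type at most $2\pi/\ell$. Theorem \ref{BM} gives $\Psi\not\equiv0$ of type at most $\pi/\ell$ with $|G\Psi|\le1$ on $i\R$. The function $e^{-3\pi p/\ell}G\Psi$ belongs to $\mathcal E_{6\pi/\ell}$ and has the required zeros. \qed

\end{document}
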